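# Argument Reduction with One Level of Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floating point number $x=m2^e$ of precision $p$ takes about $p+\log_2|e|$ bits to write, yet its reduction modulo a constant $C$ depends on the bits of $1/C$ near position $e$. We study this task for constants whose reciprocal is approximated by short division-free programs, such as $\pi$, $\ln 2$ and algebraic numbers. Polynomial time and one call to a #P oracle give $x/C$ modulo 1 with a small absolute error. With random bits and polynomially many calls, the reduced argument is correctly rounded however many bits cancel, provided $C$ has a finite irrationality measure. Both tasks are #P-hard for one specially constructed constant of this class. The same method shows that computing a bit of an integer given by a straight-line program is equivalent to #P under randomized reductions, whereas the earlier upper bound used three levels of counting. More generally, for each fixed $k$, modular evaluation of integer programs with divisions nested $k$ deep is equivalent, under randomized reductions, to the $k$th level of the counting hierarchy.

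**Keywords.** Argument reduction, cancellation, straight-line program, counting hierarchy.

## I. Introduction

A periodic function is evaluated at a large floating point number (FPN) $x$ by first finding the integer $z$ nearest to $x/C$ and the reduced argument

$$u=x-zC, \tag{1}$$

with $C=\pi/2$ for the sine and cosine. Only the last few bits of $z$ are used, but $u$ is wanted to full relative accuracy.

Cody and Waite [1] split $C$ into a few FPNs. Boldo, Daumas and Li [2] proved that a fused-multiply-add makes the first subtraction exact, under mild hypotheses, for quotients up to about $2^{p-2}$ in precision $p$. They also gave an exact second step for the cases of heavy cancellation. For larger $x=m2^e$, libraries follow Payne and Hanek [3], [4] and read a few words of $1/C$ near position $e$ in a table.

That table is exponentially long compared with the exponent field. So these methods leave open what (1) costs in terms of the length of $x$. Bits of $\pi$ itself are easier to reach. The series of Bailey, Borwein and Plouffe [5] writes $2^e\pi$ modulo 1 as a long sum of fractions, each computable from its index in time polynomial in $\log e$. Evaluating such a sum is a problem of Valiant's counting class #P [6]. No series of that type is known for $1/\pi$, which is the number that argument reduction needs.

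General upper bounds come from the counting hierarchy $\mathrm C_0\mathrm P=\mathrm P$, $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$ [7], [8]. Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [9] considered integers given by straight-line programs. They placed the sign problem, PosSLP, in $\mathrm P^{\mathrm C_3\mathrm P}$, and proved that computing a given bit, BitSLP, is #P-hard. Allender, Balaji and Datta [10] placed BitSLP in $\mathrm{PH}^{\mathrm C_3\mathrm P}$ and asked whether it lies in $\mathrm{PH}^{\mathrm{PP}}$. Bits of algebraic numbers were placed in the hierarchy by similar means [11].

We show that a reduction costs one level of counting, and that in general it needs one.

- For the usual constants, the correctly rounded reduced argument is computable in randomized polynomial time with a #P oracle (Theorem 5). Another constant satisfying the same hypotheses makes the problem #P-hard (Theorem 6).
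- BitSLP lies in $\mathrm{BPP}^{\mathrm{PP}}$ (Theorem 7). This answers the question of [10] and meets the lower bound of [9] up to randomization.
- Reductions nested $k$ deep capture the $k$th level of the hierarchy, again up to randomization (Theorem 8). Unbounded nesting was known to capture polynomial space [12].

These results classify the problem and do not speed up a library. No hardness is proved for $\pi$. Theorem 7 also puts PosSLP in $\mathrm{BPP}^{\mathrm{PP}}$. We recall that bound being announced in a recent preprint [13], which we could not consult, and we claim no priority for it.

The idea is to split a constant, as in [1], but into fractions with short denominators. Modulo 1, the product of such a fraction with a huge integer depends only on a residue of that integer. Partial fractions have been used in this way before [9], [10], [14], [15]. The difficulty is that Chinese remaindering produces numerators that are inverses of long products, and these need a level of counting of their own. Our numerators are coefficients of an easily evaluated polynomial. They are therefore sums, and they merge with the outer sum.

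Section II constructs this splitting. Section III uses it to compute quotients, including when exponentially many bits cancel. Section IV contains the results on one reduction and Section V those on nested reductions. Section VI concludes, and the appendix treats the usual constants.

**Notation.** A $p$-bit FPN is a number $m2^e$ with integers $|m|<2^p$ and $e$, the exponent being unbounded. Rounding to the nearest such number is written $\circ_p$, and $\lfloor y\rceil=\lfloor y+1/2\rfloor$. We say that $y$ *approximates $Y$ modulo $M$ within $\delta$* if $|Y-y-cM|\le\delta$ for some integer $c$.

A *program* starts from 1 and its inputs, if any, and performs a sequence of exact additions, subtractions and multiplications. An *implicit integer* $X$ is given by a bound $L\ge1$, written in binary, with $|X|\le2^L$, and by a subroutine that returns $X\bmod M$ for any $M\ge1$. Running times do not include the work inside this subroutine. A program of length $s$ applied to implicit integers with bound $L$ yields an implicit integer with bound $2^sL$.

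A *counting call* returns $\sum_{\iota\in\{0,1\}^B}\phi(\iota)$. Here $B$ is polynomially bounded, and $\phi$ is a nonnegative integer function computable in polynomial time with the given subroutines. When these subroutines themselves run in polynomial time, a counting call is a #P query. Recall that $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ relative to any oracle.

Our randomized algorithms err with probability at most $1/3$. Their correct outputs are unique, so repetition makes the error exponentially small.

## II. Splitting Theorems

We first write $2^{-i}$, to exponentially many bits, as a sum of fractions with short denominators. Starting from $g_0=h_0=t$, define integer polynomials by

$$g_{r+1}=2g_r(1-g_r),\qquad h_{r+1}=3h_r^2-2h_r^3 .$$

The first recurrence is Newton's iteration for the reciprocal of 2. It is a classical tool for approximation by polynomials with integer coefficients [16]. Since $1-2g_{r+1}=(1-2g_r)^2$, we have

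$$g_r=\tfrac12-\tfrac12(1-2t)^{2^r}. \tag{2}$$

The second recurrence is the familiar majority-of-three amplification. Each $h_r$ is an increasing bijection of $[0,1]$ with $h_r(1-t)=1-h_r(t)$. On that interval $3h_{r+1}\le(3h_r)^2$, so

$$h_r(1/4)\le\tfrac13(3/4)^{2^r}. \tag{3}$$

Thus $h_r'$ is a probability density with integer coefficients, concentrated on good seeds for Newton's iteration. We average over the seed.

> **Theorem 1 (splitting a power of two).** Assume
> - $i\ge0$ and $n\ge1$ are integers,
> - $K=2^r$ is the least power of two with $K\ge3n$,
> - $W=g_r^{\,i}\,h_r'$ and $D=iK+3^r$.
>
> Then $W=\sum_{j=1}^Dw_jt^{j-1}$ with integers $w_j$, it has a program of length $O(\log(i+n+1))$, and
> $$\Bigl|2^{-i}-\sum_{j=1}^D\frac{w_j}{j}\Bigr|\le2^{-n}.$$

*Proof.* The degree of $W$ is $iK+3^r-1$. Its program uses the two recurrences, binary powering, and the identity $h_r'=\prod_{a<r}6h_a(1-h_a)$. The sum in the statement equals $\int_0^1W(t)\,dt$.

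On $[0,1]$ we have $0\le g_r\le1/2$, and the map $y\mapsto y^i$ is 1-Lipschitz on $[0,1/2]$. By (2), the difference $|g_r^{\,i}-2^{-i}|$ is therefore at most $2^{-K-1}$ on $[1/4,3/4]$ and at most $1/2$ elsewhere. By (3) and symmetry, $h_r'$ has mass at most $\frac23(3/4)^K$ outside $[1/4,3/4]$. The error is thus at most

$$2^{-K-1}+\tfrac13(3/4)^K\le(3/4)^K\le2^{-K/3}\le 2^{-n}.\qquad∎$$

The numerators $w_j$ are huge, but only their residues will matter. It is known that a coefficient of a polynomial given by a program can be computed modulo a prime by counting [17], [18]. We need prime powers, and we need the answer as a plain sum that involves no choice of a finite field.

For a monic $P\in\mathbb Z[t]$, let $\operatorname{Tr}_P(H)$ be the trace of multiplication by $H$ on $\mathbb Z[t]/(P)$.

> **Theorem 2 (splitting a numerator).** Assume
> - $W=\sum_{j=1}^Dw_jt^{j-1}\in\mathbb Z[t]$,
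> - $\ell$ is prime, $1\le v\le d$, and $q=\ell^d>D$,
> - $\mathcal P_\ell$ is the set of monic $P\ne t$ with coefficients in $\{0,\dots,\ell-1\}$ that are irreducible modulo $\ell$ and have degree dividing $d$.
>
> Then, for $1\le j\le D$,
> $$w_j\equiv-\sum_{P\in\mathcal P_\ell}\operatorname{Tr}_P\bigl(t^{q(q-j)}W(t^q)\bigr)\pmod{\ell^v}.$$

*Proof.* Let $A=(\mathbb Z/\ell^v)[t]/(P_0)$, where $P_0$ is monic of degree $d$ and irreducible modulo $\ell$. This is a local ring with maximal ideal $\ell A$ and residue field $\mathbb F_q$.

By Hensel's lemma, each $P\in\mathcal P_\ell$ splits into linear factors over $A$. The image of $\operatorname{Tr}_P(H)$ in $A$ is then the sum of $H$ over the roots of $P$. The roots of all these polynomials together form a system $\Omega$ of representatives of $\mathbb F_q^*$.

If $\rho\equiv\rho'\pmod\ell$, then $\rho^q\equiv\rho'^q\pmod{\ell^{d+1}}$. Hence $\rho\mapsto\rho^q$ induces a homomorphism $\mathbb F_q^*\to A^*$ that reduces to the identity modulo $\ell$. Put $\sigma_a=\sum_{\rho\in\Omega}\rho^{qa}$.

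If $q-1$ divides $a$, every term is 1, so $\sigma_a=q-1=-1$ in $A$. Otherwise let $\gamma\in\Omega$ represent a generator of $\mathbb F_q^*$. Then $\gamma^{qa}\sigma_a=\sigma_a$ and $\gamma^{qa}-1$ is a unit, so $\sigma_a=0$.

The sum of traces in the statement is $\sum_{j'}w_{j'}\sigma_{q-1+j'-j}$. Since $|j'-j|<q-1$, only $j'=j$ contributes. ∎

## III. About the Algorithm for the Quotient

Let $X$ be an implicit integer with bound $L$, and let $Y=X2^{-i}$ with $i\ge0$. We want $Y$ modulo a given integer $M\ge1$, within $2^{-p}$.

Apply Theorem 1 with $n=L+p+1$. The number

$$Y'=\sum_{j=1}^D\frac{Xw_j}{j}$$

then satisfies $|Y-Y'|\le2^{-p-1}$.

Let $d$ be the least integer with $2^d>DM$. For a prime $\ell$ dividing $jM$, let $\ell^v$ be the exact power of $\ell$ in $jM$, so that $v\le d$. Let $c$ be the inverse of $jM/\ell^v$ modulo $\ell^v$. By the Chinese remainder theorem, $1/(jM)\equiv\sum_\ell c/\ell^v\pmod1$. Theorem 2 now gives

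$$\frac{Y'}M\equiv\sum_{j=1}^D\ \sum_{\ell\mid jM}\ \sum_{P\in\mathcal P_\ell}\tau(j,\ell,P)\pmod 1, \tag{4}$$

where $q=\ell^d$ and

$$\tau(j,\ell,P)=\frac{\bigl(-cX\operatorname{Tr}_P(t^{q(q-j)}W(t^q))\bigr)\bmod\ell^v}{\ell^v}.$$

A triple $(j,\ell,P)$ is encoded by a unique string of $B=O(d^2)$ bits. Valid strings are recognized in deterministic polynomial time by testing divisibility, primality [19] and irreducibility [20]. No integer is factored, because $\ell$ is part of the index.

Each $\tau$ is also computable in polynomial time. We form $t^q$ and its powers in $(\mathbb Z/\ell^v)[t]/(P)$ by binary powering, run the program for $W$ in that ring, and take the trace of a matrix of order at most $d$. The only information needed about $X$ is $X\bmod\ell^v$.

Set $b=B+d+p+1$. Let $\phi=\lfloor2^b\tau\rfloor$ on valid strings and $\phi=0$ on the others. One counting call returns $S=\sum\phi$. By (4), the number $MS2^{-b}$ approximates $Y'$ modulo $M$ within $M2^{B-b}\le2^{-p-1}$. We have proved the following.

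> **Theorem 3 (approximate remainder).** Assume
> - $X$ is an implicit integer with bound $L$,
> - $i\ge0$, $M\ge1$ and $p\ge1$ are integers.
>
> Then $X2^{-i}$ can be approximated modulo $M$ within $2^{-p}$ deterministically, in time polynomial in $p+\log(L+i+M)$, with one counting call.

This does not determine $\lfloor Y\rfloor$ when $Y$ is very near an integer. Up to $i$ bits may cancel, far too many to inspect. We find the end of the cancellation by bisection, using a random prime as a fingerprint in the manner of [21].

Write $\operatorname{Red}(Y,M)$ for the output of Theorem 3 with error $1/16$, taken in $[-M/2,M/2)$.

**Algorithm III.1** (computation of $\lfloor Y\rfloor\bmod M$ for $Y=X2^{-i}$).

1. Let $y=\operatorname{Red}(Y,M)$. If $y$ is more than $1/16$ away from every integer, return $\lfloor y\rfloor\bmod M$.
2. Otherwise $Y=z+\eta$ with $z\in\mathbb Z$ and $|\eta|\le1/8$. Draw a random prime $M'\ge5$. Obtain $z\bmod M$ and $z\bmod M'$ by rounding $y$ and $\operatorname{Red}(Y,M')$.
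3. For $0\le a\le i+1$, let $y_a$ denote $\operatorname{Red}(2^aY,M')-2^az$, reduced modulo $M'$ to $[-M'/2,M'/2)$. Compute these numbers only when they are needed.
4. If $|y_{i+1}|\le1$, return $z\bmod M$.
5. Find by bisection an index $a$ with $|y_a|\le1<|y_{a+1}|$. Return $z\bmod M$ if $y_{a+1}>0$, and $(z-1)\bmod M$ otherwise.

An answer returned in step 1 is correct. In the later steps, $y_a$ approximates $2^a\eta$ modulo $M'$ within $1/16$. In particular $|y_0|\le1$. The bisection keeps a lower index with $|y_a|\le1$ and an upper index with $|y_a|>1$, so it needs no monotonicity.

Call a prime *bad* if it divides a nonzero integer within distance 2 of some $2^a\eta$ with $0\le a\le i+1$. There are at most $5(i+2)$ such integers, each of magnitude at most $2^{i+2}$. So there are at most $5(i+2)^2$ bad primes. By Chebyshev's bound, a random prime of $O(\log(i+2))$ bits is bad with probability below $1/10$.

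Suppose that $M'$ is not bad. If $|y_a|\le1$, then $2^a\eta$ is within $17/16$ of a multiple of $M'$, and that multiple must be zero. Thus

$$|y_a|\le1\quad\Longrightarrow\quad|2^a\eta|\le17/16. \tag{5}$$

If step 4 returns, (5) forces $\eta=0$, because $2^{i+1}\eta$ is an even integer.

In step 5, (5) gives $|2^{a+1}\eta|\le17/8$. As $17/8+1/16<M'/2$, the real numbers $y_{a+1}$ and $2^{a+1}\eta$ differ by at most $1/16$. Since $|y_{a+1}|>1$, they have the same sign. The algorithm is therefore correct.

An arbitrary divisor is handled by multiplying with an approximate reciprocal.

> **Theorem 4 (exact quotient).** Assume
> - $a$ and $b$ are implicit integers with bound $L$,
> - $M\ge1$ is an integer.
>
> Then a randomized algorithm with counting calls, running in time polynomial in $\log(L+M)$, finds the sign of $b$ and, if $b>0$, the residue $\lfloor a/b\rfloor\bmod M$.

*Proof.* We have $b<0$ exactly when $\lfloor b2^{-L-1}\rfloor$ is odd. So Algorithm III.1, applied to $b$ and $-b$, finds the sign of any implicit integer.

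Let $b>0$. Bisection on the signs of $b-2^i$ finds $i$ with $2^{i-1}\le b<2^i$. Put $\rho=1-b2^{-i}\in(0,1/2]$, and let $K=2^r$ be the least power of two with $K\ge L+3$. Define

$$R=2^{-i}\prod_{j<r}\bigl(1+\rho^{2^j}\bigr)=\frac{1-\rho^K}{b}.$$

The number $(a+\frac12)/b$ has the same floor as $a/b$ and is at least $1/(2b)$ away from every integer. It differs from $(a+\frac12)R$ by at most $2^{L+1-K}/b<1/(2b)$. Hence $\lfloor a/b\rfloor=\lfloor(a+\frac12)R\rfloor$.

Finally, $(a+\frac12)R=X2^{-iK-1}$ with

$$X=(2a+1)\prod_{j<r}\bigl(2^{i2^j}+(2^i-b)^{2^j}\bigr).$$

A program of length $O(\log(L+1))$ computes $X$ from $a$ and $b$, so Algorithm III.1 applies. ∎

## IV. Main Results

Call a real number $\alpha$ *programmable* if, given $n$, one can write down in time polynomial in $\log n$ an integer $i\ge0$ and a program for an integer $X$ such that

$$|\alpha-X2^{-i}|\le2^{-n}.$$

A similar notion, with division allowed, appears in [9]. The appendix shows that $1/\pi$, $1/\ln2$, their rational multiples and all real algebraic numbers are programmable.

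For full accuracy we also assume that $C$ is irrational with a *finite irrationality measure*. This means that, for some integer $\mu$,

$$|a/C-b|\ge(2|a|)^{-\mu}\qquad\text{for all integers }a\ne0\text{ and }b. \tag{6}$$

This holds for nonzero rational multiples of $\pi$ [22] and of $\ln2$ [23], and for algebraic irrationals by Liouville's inequality. It still allows the number of cancelled bits to be exponential in the length of $x$.

> **Theorem 5 (argument reduction).** Assume
> - $C>0$ is fixed and $1/C$ is programmable,
> - $x=m2^e$ is a $p$-bit FPN,
> - $z=\lfloor x/C\rceil$, and $N\ge0$ is an integer.
>
> Then the following can be done in time polynomial in $p+N+\log(|e|+2)$.
> 1. A deterministic algorithm with one #P query approximates $x/C$ modulo 1 within $2^{-p}$.
> 2. If $C$ satisfies (6), a randomized algorithm with a #P oracle returns $z\bmod2^N$ and $\circ_p(x-zC)$.

*Proof.* Let $R=X2^{-i}$ approximate $1/C$ within $2^{-n}$. For the first claim take $n=2p+|e|+1$, so that $|xR-x/C|\le2^{-p-1}$. Then apply Theorem 3 to $xR$ with precision $p+1$.

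For the second claim, consider a number $y=a2^{-E}$, where $a$ is an integer with $0<|a|\le2^{2E}$. By (6),

$$\operatorname{dist}(y/C,\mathbb Z)\ge2^{-E-\mu(2E+1)}. \tag{7}$$

Since $|yR-y/C|\le2^{E-n}$, any $n>2E+\mu(2E+1)$ gives $\lfloor y/C\rfloor=\lfloor yR\rfloor$. This equality also holds for $y=0$. Theorem 4 therefore computes $\lfloor y/C\rfloor$ modulo any integer whenever $a$ is given by a program. This covers every difference of two FPNs.

Taking $y=2x$ yields $z=\lfloor(\lfloor2x/C\rfloor+1)/2\rfloor$ modulo $2^{N+3}$.

We may assume $x\ne0$. Put $u=x-zC$ and fix a power of two $\gamma\in[C,2C)$. For a FPN $y$ with $|y|\le\gamma$,

$$\Bigl\lfloor\frac{u-y}C\Bigr\rfloor=\Bigl\lfloor\frac{x-y}C\Bigr\rfloor-z\in\{-3,\dots,2\}.$$

We can compute this integer modulo 8, hence exactly, and so decide whether $u\ge y$.

By (7), $2^{-O(p+|e|)}\le|u|\le\gamma/2$. That range contains $O(2^p(p+|e|))$ midpoints between consecutive $p$-bit FPNs. None of them equals $u$, which is either irrational or equal to $x$. Bisection among these midpoints finds $\circ_p(u)$ with polynomially many comparisons. ∎

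The same argument with $y=\beta^n$ computes the $n$th digit of $1/C$ in any integer base $\beta\ge2$, in randomized time polynomial in $\log n$ with a #P oracle.

We next show that the hypotheses of Theorem 5 do not allow a weaker oracle.

> **Theorem 6 (a hard constant).** There is a constant $C>0$ such that
> - $1/C$ is programmable,
> - $C$ satisfies (6) with $\mu=17$,
> - each of the two tasks in Theorem 5 is #P-hard, even when $x$ is a power of two.

*Proof.* We store all permanents of 0/1 matrices in the bits of $1/C$. Consider

$$G_n=\prod_{a,b=1}^n(1+y_{ab})\ \prod_{a=1}^n\sum_{b=1}^ny_{ab}t_b .$$

For a 0/1 matrix $A$ of order $n$, the coefficient of $t_1\cdots t_n\prod y_{ab}^{A_{ab}}$ is $\operatorname{per}A$. Indeed, the second product must select a permutation supported by $A$, and the first then supplies the remaining variables in exactly one way.

The polynomial $G_n$ has $V=n^2+n$ variables and partial degrees below $n+2$. With $B=2n^2+3$, its coefficients are nonnegative and at most $2^{n^2}n^n\le2^{B-3}$. Number the variables from 0 to $V-1$, and substitute $2^{B(n+2)^r}$ for variable $r$. We obtain an integer

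$$X_n=\sum_{\nu<(n+2)^V}c_\nu2^{B\nu}$$

with a program of length polynomial in $n$. Its digits $c_\nu$ are the coefficients of $G_n$. In particular $\operatorname{per}A=c_\nu$ for an index $\nu\ge1$ computable from $A$ in polynomial time.

*The constant.* Let $E_i=8^i$. Put $Z_i=2X_n+1$ if $i=2n^3+2$ for some $n\ge1$, and $Z_i=1$ otherwise. In the first case

$$B(n+2)^V+1\le2^{6n^3+2}\le E_i/2 .$$

So every $Z_i$ is odd and less than $2^{E_i/2}$. Define

$$\frac1C=\sum_{i\ge1}Z_i2^{-E_i}.$$

The $i$th partial sum $R_i$ has denominator exactly $2^{E_i}$, and

$$0<1/C-R_i<2^{1-4E_i}. \tag{8}$$

The numerator of $R_i$ has a program of length polynomial in $i$, so $1/C$ is programmable. Direct summation also gives its first $p$ bits in time polynomial in $p$.

*The irrationality measure.* Let $a\ge1$, and take the least $i\ge1$ with $2^{E_i}>a$. Then $b/a\ne R_i$, so $|b/a-R_i|>2^{-2E_i}$. By (8), $|1/C-b/a|\ge2^{-2E_i-1}$. If $i=1$, this bound is $2^{-17}$. If $i>1$, then $2^{E_i}\le a^8$ and the bound is at least $a^{-16}/2$. Both cases give (6) with $\mu=17$.

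*Hardness.* Given $A$, take $i=2n^3+2$ and $e=E_i-1-B(\nu+1)$. This exponent has $O(n^3)$ bits and is at least $E_i/2$, so $2^eR_{i-1}$ is an integer. By (8),

$$2^e/C\equiv(X_n+\tau)\,2^{-B(\nu+1)}\pmod1\qquad\text{with }0<\tau<1 .$$

The fractional part of $2^e/C$ is therefore $(c_\nu+\theta)2^{-B}$, where

$$0<\theta<(c_{\nu-1}+1)2^{-B}\le1/4 .$$

With $p=B+2$, any approximation of it within $2^{-p}$ determines $c_\nu=\operatorname{per}A$.

This fractional part is below $1/4$, so it equals $u/C$ for $x=2^e$. Multiplying $\circ_p(u)$ by an approximation of $1/C$ with relative error at most $2^{-p}$ recovers it within $2^{-p}$. Both tasks thus compute the permanent, which is #P-hard [6]. ∎

Reading one bit of an integer is a reduction modulo a power of two, so BitSLP is covered as well.

> **Theorem 7 (BitSLP).** Assume
> - $X$ is an integer given by a program of length $s$,
> - $i\ge0$ is given in binary.
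>
> Then the sign of $X$ and bit $i$ of $|X|$ can be computed in randomized time polynomial in $s+\log(i+2)$ with a #P oracle. Consequently $\mathrm{BPP}^{\mathrm{BitSLP}}=\mathrm{BPP}^{\#\mathrm P}$.

*Proof.* Residues of $X$ are computable in polynomial time. Theorem 4 gives the sign of $X$, and then $\lfloor|X|/2^i\rfloor\bmod2$. Conversely, BitSLP is #P-hard [9], as the integers $X_n$ above also show. ∎

The inclusions $\mathrm{BPP}\subseteq\mathrm{PH}$ and $\mathrm{BPP}\subseteq\mathrm{PP}$ relativize. Hence BitSLP lies in $\mathrm{PH}^{\mathrm{PP}}$, as asked in [10], and also in $\mathrm C_2\mathrm P$.

## V. Nesting Several Reductions

A reduced argument may be kept exactly, used in further arithmetic, and reduced again. To model this, we allow integer programs one more operation, the quotient $z=\lfloor a/b\rfloor$, defined as 0 when $b\le0$. The remainder $a-zb$ then costs one exact multiply-add.

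The *depth* of such a program is the largest number of quotient operations on a chain of dependent instructions. Let $\mathrm{Eval}_k$ be the following problem: given a program of depth at most $k$ without inputs and an integer $M\ge1$ in binary, compute the value of the program modulo $M$.

> **Theorem 8 (one level per reduction).** Assume $k\ge1$ is fixed. Then
> 1. $\mathrm{Eval}_k$ is computable in randomized polynomial time with a $\mathrm C_k\mathrm P$ oracle;
> 2. every language in $\mathrm C_k\mathrm P$ is decidable in deterministic polynomial time with one query to $\mathrm{Eval}_k$.
>
> Hence $\mathrm{BPP}^{\mathrm{Eval}_k}=\mathrm{BPP}^{\mathrm C_k\mathrm P}$.

*Proof of the first claim.* We use induction, starting from $\mathrm{Eval}_0$, which is modular arithmetic. Run the given program, of length $s$, modulo $M$. Only the quotient operations need attention. Their operands have magnitude at most $2^{2^s}$ and depth at most $k-1$. We apply Theorem 4 to them, with the algorithm for $\mathrm{Eval}_{k-1}$ as the residue subroutine.

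Every modulus passed to that subroutine, including inside a counting call, has at most $\lambda$ bits for a polynomial bound $\lambda$ known in advance. Reduce the error probability of the subroutine to $2^{-\lambda}/(20s)$, and draw its random string once. With probability at least $9/10$, this string gives correct answers for all of the at most $2s$ operands and all such moduli.

With the string fixed, the subroutine is a deterministic polynomial-time algorithm with a $\mathrm C_{k-1}\mathrm P$ oracle. The counting calls are then $\#\mathrm P^{\mathrm C_{k-1}\mathrm P}$ queries, which can be answered in polynomial time with a $\mathrm C_k\mathrm P$ oracle. Running each application of Theorem 4 with error at most $1/(10s)$ completes the induction. ∎

*Proof of the second claim.* We use the description of $\mathrm C_k\mathrm P$ by $k$ majority quantifiers [7], [8]. From an input one builds, in polynomial time, a Boolean circuit $f_0$ whose variables $t_1,\dots,t_{kn}$ form $k$ consecutive blocks of length $n\ge1$. For $1\le i\le k$, let $T_i$ be the sum of $f_{i-1}$ over the Boolean values of its last block. Let $f_i$ be 1 if $T_i>2^{n-1}$ and 0 otherwise. The input is accepted exactly when $f_k=1$.

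It suffices to construct a program of depth $k$ with value $T_k$, and to evaluate it modulo $2^{n+1}$.

*Replacing the thresholds by polynomials.* For $0\le i<k$ we construct an integer polynomial $A_i$ and a power of two $Q_i$ such that

$$|A_i/Q_i-f_i|\le2^{-n-3}\quad\text{at all Boolean points.} \tag{9}$$

Let $Q_0=1$, and obtain $A_0$ from the circuit by writing $ab$ for conjunction and $1-a$ for negation.

Given $A_{i-1}$, let $S_i$ be its sum over the Boolean values of its last block. By (9), at Boolean points,

$$|S_i/Q_{i-1}-T_i|\le1/8. \tag{10}$$

At these points the quantity

$$\zeta=\tfrac12+2^{-n-1}\bigl(S_i/Q_{i-1}-2^{n-1}-\tfrac12\bigr)$$

lies in $[0,1]$ and is at least $2^{-n-3}$ away from $1/2$. It exceeds $1/2$ exactly when $f_i=1$.

Now $h_1(\frac12+\delta)=\frac12+\frac32\delta-2\delta^3$. Each iteration therefore multiplies $|\delta|$ by at least $11/8$ as long as $|\delta|\le1/4$, after which (3) applies. So $|h_r(\zeta)-f_i|\le2^{-n-3}$ for some $r=O(n)$.

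Write $\zeta$ with denominator $2^{n+2}Q_{i-1}$, and apply the map $(a,b)\mapsto(3a^2b-2a^3,\,b^3)$ to its numerator and denominator $r$ times. This gives $A_i$ and $Q_i$ from $S_i$ and $Q_{i-1}$ in $O(n)$ ring operations.

*Replacing the sums by quotients.* Here we use the classical packing of a polynomial into an integer, as in [12]. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients. Summing over a block raises no degree and multiplies $\|\cdot\|$ by at most $2^n$. The degrees of the $A_i$, and the logarithms of $\|A_i\|$ and $Q_i$, thus have computable upper bounds with polynomially many bits.

Let $D$ be a power of two that exceeds all these degrees, and put

$$\psi(t)=t^{D-1}+\sum_{a<D}t^a=t^{D-1}+\prod_{r<\log_2D}\bigl(1+t^{2^r}\bigr).$$

If $\deg H<D$, the coefficient of $t^{D-1}$ in $H\psi$ is $H(0)+H(1)$. Let $F_i=A_{i-1}\prod\psi(t_r)$, with the product taken over the last block of $A_{i-1}$. Then $S_i$ is the coefficient of $\prod t_r^{D-1}$ in $F_i$, and all partial degrees of $F_i$ are below $2D$.

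Choose a power of two $\beta$ with $\beta\ge Q_{k-1}$ and $\beta\ge8\|F_i\|$ for all $i$. Our program evaluates all these polynomials at the single point

$$t_r=\beta^{(2D)^{r-1}}\qquad(1\le r\le kn).$$

Every power of two used here or below has an exponent with polynomially many bits, so it has a short program without quotients.

Suppose the value of $A_{i-1}$ is available at depth $i-1$. Then so is the value $X$ of $F_i$. Let $V=\beta^{(2D)^{(k-i)n}}$ be the value of the first variable of the last block. Grouping terms by their monomials in that block gives

$$X=\sum_\nu c_\nu V^\nu .$$

Every monomial in the earlier variables has value at most $V/\beta$, so $\sum_\nu|c_\nu|\le V/8$. For each $\nu$, the terms of index below $\nu$ thus contribute at most $V^\nu/8$ in magnitude. It follows that

$$c_\nu=\lfloor X/V^\nu\rceil-V\lfloor X/V^{\nu+1}\rceil. \tag{11}$$

For $\nu=(D-1)\sum_{r<n}(2D)^r$, this is the value of $S_i$. Since $\lfloor a/b\rceil=\lfloor(2a+b)/(2b)\rfloor$, formula (11) uses two independent quotients. For $i<k$ we therefore obtain the value of $A_i$ at depth $i$.

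At the last stage, $V=\beta$ and $c_\nu=S_k$. Put $Q=Q_{k-1}$, which divides $V$. By (10) and the bound on the lower terms, $X/(QV^\nu)$ is within $1/4$ of the integer $T_k+(V/Q)\lfloor X/V^{\nu+1}\rceil$. In place of (11) we may therefore compute

$$T_k=\lfloor X/(QV^\nu)\rceil-(V/Q)\lfloor X/V^{\nu+1}\rceil,$$

where the power of two $V/Q$ has its own program without quotients. The whole program has depth at most $k$ and polynomial length. ∎

## VI. Conclusions

For constants with a programmable reciprocal, a word of the Payne–Hanek table is, up to its last bit, a single sum of easily computed fractions. When the constant also has a finite irrationality measure, polynomially many such sums and some random bits give the correctly rounded reduced argument. One constant of this class makes the problem #P-hard. In integer programs, each further layer of reductions adds one level of the counting hierarchy, up to randomization.

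Two questions remain. Randomness enters only through the prime in Algorithm III.1, and we do not know how to remove it. Doing so would make BitSLP complete for $\mathrm P^{\#\mathrm P}$ under deterministic Turing reductions. Also, Theorem 6 concerns an artificial constant. It shows that a polynomial-time reduction modulo $\pi$ would have to use more about $\pi$ than the hypotheses of Theorem 5, unless permanents are computable in polynomial time.

Unlike those of [2], the proofs above have not been checked by a proof assistant.

## References

[1] W. J. Cody and W. Waite, *Software Manual for the Elementary Functions*. Prentice-Hall, 1980.

[2] S. Boldo, M. Daumas, and R.-C. Li, "Formally verified argument reduction with a fused-multiply-add," arXiv:0708.3722, 2007.

[3] M. Payne and R. Hanek, "Radian reduction for trigonometric functions," *SIGNUM Newsletter*, vol. 18, 1983.

[4] T. Ly, "A performance improvement of the Payne–Hanek range reduction algorithm," arXiv:2609.35015, 2026.

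[5] D. Bailey, P. Borwein, and S. Plouffe, "On the rapid computation of various polylogarithmic constants," *Math. Comp.*, vol. 66, 1997.

[6] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, 1979.

[7] K. W. Wagner, "The complexity of combinatorial problems with succinct input representation," *Acta Inform.*, vol. 23, 1986.

[8] J. Torán, "Complexity classes defined by counting quantifiers," *J. ACM*, vol. 38, 1991.

[9] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, "On the complexity of numerical analysis," *SIAM J. Comput.*, vol. 38, 2009.

[10] E. Allender, N. Balaji, and S. Datta, "Low-depth uniform threshold circuits and the bit-complexity of straight line programs," in *Proc. MFCS*, 2014.

[11] S. Datta and R. Pratap, "Computing bits of algebraic numbers," arXiv:1112.4295, 2011.

[12] A. Bertoni, G. Mauri, and N. Sabadini, "Simulations among classes of random access machines and equivalence among numbers succinctly represented," *Ann. Discrete Math.*, vol. 25, 1985.

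[13] A. Meiburg, "$\exists\mathbb R\subseteq\mathrm{CH}$," preprint, 2026 (cited from memory).

[14] S. Plouffe, "On the computation of the $n$th decimal digit of various transcendental numbers," arXiv:0912.0303.

[15] E. Croot, "Memory efficient arithmetic," arXiv:math/0302315, 2003.

[16] L. B. O. Ferguson, *Approximation by Polynomials with Integral Coefficients*. American Mathematical Society, 1980.

[17] P. Koiran and S. Perifel, "The complexity of two problems on arithmetic circuits," *Theoret. Comput. Sci.*, vol. 389, 2007.

[18] N. Kayal and C. Saha, "On the sum of square roots of polynomials and related problems," *ACM Trans. Comput. Theory*, vol. 4, 2012.

[19] M. Agrawal, N. Kayal, and N. Saxena, "PRIMES is in P," *Ann. of Math.*, vol. 160, 2004.

[20] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[21] A. Schönhage, "On the power of random access machines," in *Proc. ICALP*, 1979.

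[22] K. Mahler, "On the approximation of $\pi$," *Indag. Math.*, vol. 15, 1953.

[23] A. Baker, "Approximations to the logarithms of certain rational numbers," *Acta Arith.*, vol. 10, 1964.

[24] J. M. Borwein and P. B. Borwein, *Pi and the AGM*. Wiley, 1987.

## Appendix

We check that the usual constants are programmable. The iterations are classical [24], and the only task is to remove their divisions and square roots.

A program may be allowed the extra constant $1/2$. Carrying numerators and denominators separately puts its value in the form $X2^{-i}$, at the cost of a constant factor in length.

Consider a computation of at most $s$ steps that starts from 1 and $1/2$ and also uses reciprocals and square roots. Call it *well scaled* if every intermediate value has magnitude at most $2^s$ and every operand of a reciprocal or square root is at least $2^{-s}$. We claim that a program approximating its result within $2^{-n}$ can be written down in time polynomial in $s+\log n$.

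Both extra operations reduce to $y\mapsto y^{-1/2}$. For $y\in[2^{-s-1},2^{s+1}]$, iterate $\rho\leftarrow\rho(3-y\rho^2)/2$ from $\rho=2^{-s-1}$. The quantity $\zeta=\rho\sqrt y$ starts in $[2^{-2s-2},1]$, and each step replaces it by $\zeta'=\zeta(3-\zeta^2)/2$. We have $\zeta'\ge\frac{11}8\zeta$ when $\zeta\le1/2$, and always

$$0\le1-\zeta'=\tfrac12(1-\zeta)^2(2+\zeta)\le\tfrac32(1-\zeta)^2 .$$

After $O(s)+r$ steps, the relative error is therefore at most $(3/4)^{2^r}$.

Each operation is $2^{O(s)}$-Lipschitz within distance $2^{-s-1}$ of its exact operands. Performing each one with error $2^{-n-cs^2}$, for a large enough constant $c$, keeps all operands in those neighborhoods and gives a final error of at most $2^{-n}$. This proves the claim.

*The constant $1/\pi$.* Let $a_{j+1}=(a_j+b_j)/2$ and $b_{j+1}=\sqrt{a_jb_j}$, with $a_0=1$ and $b_0=\sqrt{1/2}$. The Brent–Salamin formula is

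$$\frac1\pi=\frac{1-\sum_{j\ge1}2^{j+1}(a_j^2-b_j^2)}{4\operatorname{agm}(a_0,b_0)^2}.$$

Convergence is quadratic, so $O(\log n)$ iterations give $n$ bits. All iterates lie in $[1/2,1]$, and the computation is well scaled with $s=O(\log n)$.

*The constant $1/\ln2$.* We use

$$\frac{\pi}{2\operatorname{agm}(1,\kappa)}=\bigl(1+O(\kappa^2)\bigr)\ln\frac4\kappa$$

with $\kappa=2^{-K}$ and $K=2^r$. It gives

$$\frac1{\ln2}=\frac{2(K+2)}{\pi}\operatorname{agm}(1,2^{-K})+O(2^{-2K}).$$

For $j\le r$, write $b_j=2^{-K/2^j}\beta_j$, so that $\beta_0=1$ and $\beta_{j+1}=\sqrt{a_j\beta_j}$. The powers of two come from repeated squaring of $1/2$. By induction, $a_j$ and $\beta_j$ lie in $[2^{-j},1]$. From step $r$ on, the ordinary iterates lie in $[2^{-r-1},1]$, and $O(r)$ further steps give the limit within $2^{-2K}$. This computation is well scaled with $s=O(r)$.

*Algebraic numbers.* A real algebraic number $\alpha$ is a simple root of an integer polynomial $P$, whose sign we choose so that $P'(\alpha)>0$. Newton's iteration from a fixed, sufficiently close dyadic seed is well scaled and gives $n$ bits in $O(\log n)$ steps.

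Multiplication by a fixed rational number keeps each of these computations well scaled.
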